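# Functional errors-in-covariates beyond finite rank: minimax rates and a bandwidth phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a functional covariate is contaminated by an error process with an unknown banded covariance. Existing theory for the regression slope requires the covariate to have finite rank and analytic eigenfunctions. We determine the minimax rate in infinite rank, assuming only that the covariance of the covariate is analytic up to the diagonal from either side. This admits Brownian motion, the Ornstein–Uhlenbeck process and other covariates with polynomially decaying eigenvalues. Up to logarithms, not knowing the error covariance adds exactly $n^{-\omega}$ to the squared error, where $\omega$ is a harmonic measure determined by the bandwidth and the degree of analyticity. Below a critical bandwidth this term is negligible. If, in addition, the error is no rougher than the covariate, the error-free rate of Hall and Horowitz is attained without logarithmic loss. For the two processes just named, every bandwidth smaller than the length of the domain is subcritical. We also treat covariates that are essentially of finite rank, and find the sharp exponents for prediction and for the smallest usable eigenvalue.

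**Keywords:** analytic continuation, banded covariance, measurement error, minimax rate, regression calibration.

## 1 Introduction

### Background

The functional linear model is well understood when the covariate is observed exactly. If its eigenvalues decay like $j^{-2p}$ and the slope has smoothness $q$, the optimal squared error for the slope is $n^{-2q/(2q+2p+1)}$ (Hall and Horowitz, 2007; Cardot and Johannes, 2010).

Measurement errors that are independent across the observation grid can be handled by smoothing or by a diagonal correction (Yao et al., 2005; Cardot et al., 2007). Dang et al. (2027) give minimax prediction rates under isotropic errors. An error that is itself a stochastic process is harder to remove, because it is confounded with the covariate. Most remedies bring in further information, such as an instrument (Tekwe et al., 2019), serial dependence between curves (Chen et al., 2022), or a parametric error covariance (Cai et al., 2026).

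Chakraborty and Panaretos (2017) assume instead that the error is uncorrelated at lags exceeding a bandwidth $\delta$. Following Descary and Panaretos (2019), they delete a band from the observed covariance and fill it in by low-rank completion. They obtain root-$n$ rates when $\delta<1/4$ and the covariate has finite rank and analytic eigenfunctions. For infinite rank they propose capping a condition number, and leave the theory open. The later extension of the decomposition to images (Stanley et al., 2024) also assumes finite rank.

Two questions remain. The first is how accurately the slope can be estimated in infinite rank. The second is whether the approach can reach the classical setting at all. A covariance that is analytic across the diagonal has geometrically decaying eigenvalues, so polynomial decay is excluded even if the rank restriction is dropped.

### Our Setup and Contributions

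We assume that the covariance of the covariate is analytic on the closed triangle $0\le s\le t\le1$. It may have a kink on the diagonal, and the covariate may be rougher than the error. Any $\delta<1$ is allowed.

Our main result is Theorem 2. Suppose that the covariance operator smooths by $2p$ derivatives, the slope has $q$ derivatives, and the contaminated curves have regularity $h\in[0,p-\frac12]$. With $n$ curves observed at $L$ points, the minimax squared error is

$$
n^{-q/(q+2p-h)}+L^{-2q}+n^{-\omega}, \tag{1.1}
$$

up to logarithmic factors in the last term only. The first two terms are unavoidable even if all covariances of the covariate and error are known. For $h=p-\frac12$, the first is the error-free rate. The third is the cost of the unknown band, with $\omega\in(0,1)$ defined in (2.2).

Estimation requires an analytic continuation followed by the inversion of a compact operator, and both are ill-posed. Nevertheless their costs add in (1.1), rather than compound. The reason is that continuation recovers every one-sided derivative of the kernel with the same exponent. In particular it recovers the kink, and the kink determines the unbounded part of the inverse.

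Theorem 3 makes no assumption on the eigenvalues, and so includes the case left open by Chakraborty and Panaretos. Up to logarithms, the condition number can be allowed to grow like $n^{\omega/2}$ and no faster, and the minimax prediction error is $n^{-\omega/2}$.

Several ingredients have precedents. Mohammadi and Panaretos (2021) observed that rough processes often have covariances that are smooth, even analytic, on the triangle, and used this to smooth out i.i.d. errors. Describing a kernel by its diagonal jumps goes back to Sacks and Ylvisaker (1966). Penalised continuation and its fractional-power stability are classical; see Miller (1970), Demanet and Townsend (2019) and Trefethen (2020). Our extremal function is a Faber-type construction in the spirit of Erokhin (1968). The new steps are the exact reduction of band completion to one complex variable, the estimation of the inverse covariance, and the matching lower bounds for regression.

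We do not determine the powers of the logarithms. Fractional diagonal singularities, such as those of fractional Brownian motion, are not covered.

Section 2 constructs the estimators and states the main result. Section 3 treats unrestricted spectra. All lower bounds are proved in Section 4.

## 2 Methodology and Theoretical Properties

The model is

$$
y=\alpha+\langle X,\beta\rangle+\epsilon,\qquad W=X+U,
$$

where $X$, $U$ and $\epsilon$ are centred and mutually uncorrelated. We assume that $\operatorname{cov}\{U(s),U(t)\}=0$ for $|s-t|>\delta$, with $\delta\in(0,1)$ fixed and known. We observe $n$ independent copies of $(y,W(t_1),\dots,W(t_L))$, where $t_j$ is an arbitrary fixed point of $I_j=[(j-1)/L,j/L]$.

Let $k$ and $K$ be the covariance kernel and operator of $X$. Then $\gamma(t):=\mathbb E\{yW(t)\}=K\beta(t)$. We write $\|\cdot\|$ for the $L^2$ and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|Z\|_4=(\mathbb EZ^4)^{1/4}$. A symmetric kernel is identified with its restriction to $T=\{0\le s\le t\le1\}$, where its $C^r$ norms are taken. Put $T_\delta=\{(s,t)\in T:t-s\ge\delta\}$.

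We measure analyticity by polynomial approximation, on either of two scales.

- On the *triangle scale*, $V_m$ consists of the polynomials on $T$ of total degree at most $m$.
- On the *square scale*, $V_m$ consists of the symmetric polynomials of degree at most $m$ in each variable.

For $\rho>0$ define the norm

$$
|k|_\rho=\max\Big\{\|k\|_\infty,\ \sup_{m\ge0}e^{\rho m}\inf_{P\in V_m}\|k-P\|_\infty\Big\}.
$$

A function analytic near a convex body admits geometric polynomial approximation (Siciak, 1962). Hence a kernel analytic on $T$ has $|k|_\rho<\infty$ for some $\rho$ on the triangle scale. The same holds on the square scale for a kernel analytic on $[0,1]^2$. Let $\mathcal M(\rho,M)$ be the class of models with

$$
|k|_\rho\le M,\qquad\|\beta\|\le M,\qquad\|y\|_4\le M,\qquad\sup_t\|W(t)\|_4\le M. \tag{2.1}
$$

Let $\mathcal E_\rho\subset\mathbb C$ be the open ellipse with foci $0,1$ whose semi-axes sum to $e^\rho/2$. Let $H$ be harmonic on $\mathcal E_\rho\setminus[\delta,1]$, with boundary values one on $[\delta,1]$ and zero on $\partial\mathcal E_\rho$. Our exponent is

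$$
\omega=\omega(\delta,\rho)=H(0). \tag{2.2}
$$

To bound it, let $g$ and $g_0$ be the Green functions, with pole at infinity, of the complements of $[\delta,1]$ and $[0,1]$. Then $\mathcal E_\rho=\{g_0<\rho\}$ and $g_0\le g\le g_0+g(0)$. The maximum principle gives $g/\{\rho+g(0)\}\le1-H\le g/\rho$. Therefore

$$
1-\frac{g(0)}\rho\le\omega\le\frac\rho{\rho+g(0)},\qquad g(0)=\log\frac{1+\sqrt\delta}{1-\sqrt\delta}. \tag{2.3}
$$

Thus $\omega$, which is decreasing in $\delta$, tends to one as $\delta\to0$ and to zero as $\delta\to1$.

We use three classical facts.

**(F1)** *Markov's inequality* (Wilhelmsen, 1974). A polynomial of degree at most $m\geq1$ on a triangle $S$ satisfies $\sup_S|\nabla P|\le Cm^2\sup_S|P|$, with $C$ depending only on the width of $S$. Hence $|P|\ge\frac12\sup_S|P|$ on a homothetic copy of $S$, contained in $S$, of ratio $cm^{-2}$. It follows that $\|P\|_\infty\le Cm^2\|P\|_{L^2(T)}$. Summing differences of successive best approximants also gives $\|k\|_{C^r}\le C|k|_\rho$.

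**(F2)** *Bernstein's theorems* (Ransford, 1995; Trefethen, 2013). A polynomial of degree $m$ bounded by one on $[0,1]$, or on $[\delta,1]$, is bounded in the plane by $e^{mg_0}$, or by $e^{mg}$, respectively. A function holomorphic and bounded by one on $\mathcal E_\rho$ is within $Ce^{-\rho m}$ of a polynomial of degree $m$ on $[0,1]$.

**(F3)** *The two-constants theorem* (Ransford, 1995). If $f$ is holomorphic, with $|f|\le A$ on $\mathcal E_\rho$ and $|f|\le a$ on $[\delta,1]$, then $|f(0)|\le a^\omega A^{1-\omega}$.

Constants $c,C$ depend only on $\delta,\rho,M$ and the smoothness indices. Limits are taken as $\min(n,L)\to\infty$, uniformly over the grid and the stated class. We say that a loss *is at least $\psi$ over a class* if, for all large $n$ and $L$, every estimator incurs loss at least $\psi$ with probability at least $1/4$ under some model in the class. In such statements $M$ is assumed to exceed a constant depending on the other parameters.

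### 2.1 Completion of the covariance

Put $\ell=\min(\log n,L^{1/3})$, and define

$$
\hat k_W(t_j,t_l)=\frac1n\sum_{i=1}^nW_i(t_j)W_i(t_l),\qquad
\|f\|_L^2=\frac1{L^2}\sum_{t_l-t_j>\delta}f(t_j,t_l)^2.
$$

Let $\pi_j$ be the orthogonal projection of $L^2(T)$ onto $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$.

**Step 1.** For $\varrho\in[0,\ell]$, minimise over $P\in V_{\lceil\ell^2\rceil}$ the ridge criterion

$$
Q_\varrho(P)=\|P-\hat k_W\|_L^2+e^{-\ell}\sum_je^{2\varrho j}\|\pi_jP\|_{L^2(T)}^2.
$$

**Step 2.** Let $\hat\rho$ be the largest $\varrho$ for which $\min Q_\varrho\le\ell^2e^{-\ell}$, or zero if there is none. Let $\hat k$ be the minimiser of $Q_{\hat\rho}$, extended symmetrically.

Step 1 is a linear system. Its minimum is continuous and nondecreasing in $\varrho$, so Step 2 is a bisection. Neither step uses $\rho$ or $M$.

**Theorem 1.** *On either scale, the following hold over $\mathcal M(\rho,M)$.*

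*(a) For large $\ell$, with probability at least $1-M^4/\ell$,*

$$
\|\hat k-k\|_{C^r}\le C_r\,\ell^{2r+7}e^{-\omega\ell/2}\qquad\text{for all }r\ge0.
$$

*(b) The $L^2$ error in estimating $k$ is at least $n^{-\omega/2}(\log n)^{-C}$.*

**Remark 1.** The bounds match up to logarithms as soon as $L\ge(\log n)^3$. Each derivative costs only a logarithmic factor.

The proof rests on the following stability estimate.

**Lemma 1.** *For large $\ell$, if $|f|_\rho\le1$ and $\|f\|_L\le e^{-\ell/2}$, then $\|f\|_{C^r}\le C_r\ell^{2r+2}e^{-\omega\ell/2}$.*

*Proof.* We first show that every $(s,t)\in T$ is the starting point of a curve $x:[0,1]\to T$ with two properties:

1. $x(\tau)\in T_\tau$ for all $\tau$;
2. $P\circ x$ is a polynomial of degree at most $m$ whenever $P\in V_m$.

On the triangle scale, take $x(\tau)=(1-\tau)(s,t)+\tau(0,1)$.

On the square scale, put $u=st$ and $v=(1-s)(1-t)$. The space $V_m$ is spanned by the functions $(st)^i(s^j+t^j)$ with $i+j\le m$. Since $s+t=1+u-v$, these have total degree at most $m$ in $(u,v)$. The numbers $s,t$ are the roots of $z^2-(1+u-v)z+u$, whose discriminant is

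$$
(t-s)^2=\{1-(\sqrt u+\sqrt v)^2\}\{1-(\sqrt u-\sqrt v)^2\}. \tag{2.4}
$$

The map $(s,t)\mapsto(u,v)$ is a bijection from $T$ onto $\{u,v\ge0:\sqrt u+\sqrt v\le1\}$. Indeed, it maps into this set by Cauchy–Schwarz. Conversely, on this set the quadratic has real roots, has its vertex in $[0,1]$, and is nonnegative at $0$ and $1$. Let $x(\tau)$ be the preimage of $(1-\tau)(u,v)$. Both factors in (2.4) are then at least $\tau$, so both properties hold.

Now let $P_j\in V_j$ be best uniform approximants of $f$, and take $m=\lceil\ell/(2\rho)\rceil$. Then $\|P_m\|_L\le2e^{-\ell/2}$. By (F1), $|P_m|$ is at least half its maximum over $T_\delta$ on a subtriangle of side $c\ell^{-2}$. Since $L\ge\ell^3$, the interior of that subtriangle contains at least $cL^2\ell^{-4}$ cells $I_j\times I_l$. Thus

$$
\sup_{T_\delta}|P_m|\le C\ell^2e^{-\ell/2}.
$$

Also $\|P_j-P_{j-1}\|_\infty\le2e^{-\rho(j-1)}$. By (F2), $(P_j-P_{j-1})\circ x$ is bounded by $2e^\rho$ on $\mathcal E_\rho$, and hence $|P_m\circ x|\le C\ell$ there. Applying (F3) to each curve gives $\|P_m\|_\infty\le C\ell^2e^{-\omega\ell/2}$.

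Finally, (F1) gives $\|P_m\|_{C^r}\le C\ell^{2r}\|P_m\|_\infty$ and

$$
\|f-P_m\|_{C^r}\le C\sum_{j>m}j^{2r}e^{-\rho j}\le C\ell^{2r}e^{-\ell/2}.\qquad\square
$$

*Proof of Theorem 1(a).* Off the band, $\hat k_W$ is unbiased for $k$, so $\mathbb E\|\hat k_W-k\|_L^2\le M^4/n\le M^4e^{-\ell}$. We work on the event $\|\hat k_W-k\|_L^2\le\ell e^{-\ell}$, which has the stated probability.

Let $P_j$ now be best approximants of $k$, with $m$ as above. For $1\le j\le m$ we have $\pi_jP_m=\pi_j(P_m-P_{j-1})$, which has norm at most $Ce^{-\rho j}$. Therefore $Q_\rho(P_m)\le C\ell e^{-\ell}$. For large $\ell$ this implies $\hat\rho\ge\rho$, and so

$$
Q_\rho(\hat k)\le Q_{\hat\rho}(\hat k)\le\ell^2e^{-\ell}.
$$

Consequently $\|\hat k-k\|_L\le2\ell e^{-\ell/2}$ and $\|\pi_j\hat k\|_{L^2(T)}\le\ell e^{-\rho j}$. As $\hat k$ has degree $O(\ell^2)$, (F1) gives $|\hat k|_\rho\le C\ell^5$. Apply Lemma 1 to $(\hat k-k)/(C\ell^5)$. $\square$

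### 2.2 Scalar-on-function model

In this subsection we use the triangle scale. For a kernel $k$ that is smooth on $T$, define

$$
a_j(t)=\partial_2^jk(t,t)-\partial_1^jk(t,t),
$$

$$
J_jf(t)=\int_0^t\partial_2^jk(s,t)f(s)\,ds+\int_t^1\partial_1^jk(t,s)f(s)\,ds.
$$

Then $J_0=K$, $a_0=0$, and

$$
(J_jf)'=a_jf+J_{j+1}f. \tag{2.5}
$$

We say that $k$ has *order* $p\geq1$ if $a_1=\dots=a_{2p-2}=0$ and $a_{2p-1}$ has no zeros. Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process have order one. The $(p-1)$-fold integral of Brownian motion and the Matérn process of smoothness $p-\frac12$ have order $p$.

Given $p$, define for any smooth $k$ the operator

$$
\mathscr D_kf=(J_0f,\ a_{2p-1}f+J_{2p}f)\in L^2\times L^2.
$$

It depends linearly on $k$, and $\|\mathscr D_k\|\le C\|k\|_{C^{2p}}$. For a kernel of order $p$, (2.5) gives $\mathscr D_kf=(Kf,(Kf)^{(2p)})$.

If $K$ is also injective, then $\mathscr D_k$ is bounded below. Otherwise there would be unit vectors $f_i$ with $\mathscr D_kf_i\to0$. By injectivity they tend weakly to zero. Compactness of $J_{2p}$ then gives $a_{2p-1}f_i\to0$, a contradiction.

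For $q>0$ and $0\le h\le p-\frac12$, let $\mathcal R$ be the subclass of $\mathcal M(\rho,M)$ on which the following hold.

- **(R1)** $k$ has order $p$, and $\|\mathscr D_kf\|\ge\|f\|/M$ for all $f$.
- **(R2)** $\|\beta\|_{H^q}\le M$, where $H^q$ is the Sobolev space on $[0,1]$.
- **(R3)** If points $s_i$ and weights $w_i$ satisfy $\sum_iw_iP(s_i)=0$ for all polynomials of degree less than $p$, then
$$
\Big\|\sum_iw_iW(s_i)\Big\|_4\le M\max_{i,j}|s_i-s_j|^h\sum_i|w_i|.
$$

Condition (R1) gives $\|Kf\|_{H^{2p}}\asymp\|f\|$, which corresponds to eigenvalues of order $j^{-2p}$. No eigenvalue spacing is assumed. For $h=0$, (R3) follows from (2.1), so the error needs no regularity.

A Gaussian process satisfies (R3) with $h=p-\frac12$ if its kernel has Lipschitz derivatives of order $2p-2$ on the square. To see this, expand the kernel in the variance $\sum_{i,j}w_iw_jk(s_i,s_j)$ to degree $2p-2$. Every monomial has degree less than $p$ in one variable, so only the remainder contributes. Kernels of order $p$ have this smoothness. Thus $h=p-\frac12$ describes an error that is no rougher than the covariate.

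The estimator is completed as follows.

**Step 3.** Let $\hat p$ be the smallest $j\ge1$ with $\|\hat a_{2j-1}\|_\infty>1/\ell$, where the jumps $\hat a_j$ are those of $\hat k$. Use $\hat p$ for $p$ below.

**Step 4.** Put $d=2p+\lceil q\rceil$ and

$$
N=\big\lfloor\min\{n^{1/(2q+4p-2h)},\ L/(20d^2)\}\big\rfloor.
$$

Divide $[0,1]$ into $N$ equal bins. In each bin, fit a polynomial of degree $d$ by least squares to the values $n^{-1}\sum_iy_iW_i(t_j)$. Call the result $\hat\gamma$.

**Step 5.** With derivatives taken within bins, set

$$
\hat K^-f=(\mathscr D_{\hat k}^*\mathscr D_{\hat k})^{-1}\mathscr D_{\hat k}^*(f,f^{(2p)}),\qquad\hat\beta=\hat K^-\hat\gamma.
$$

If a step is undefined, set $\hat K^-=0$ and $\hat\beta=0$.

**Theorem 2.** *Let $\psi_{n,L}=n^{-q/(q+2p-h)}+L^{-2q}$. The following hold over $\mathcal R$.*

*(a) $\mathbb P(\hat p=p)\to1$.*

*(b) $\|\hat K^-K-I\|=O_P(\ell^{4p+7}e^{-\omega\ell/2})$.*

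*(c) $\|\hat\beta-\beta\|^2=O_P\{\psi_{n,L}+n^{-\omega}(\log n)^{8p+14}\}$.*

*(d) The squared error in estimating $\beta$ is at least $c\{\psi_{n,L}+n^{-\omega}(\log n)^{-C}\}$, even among Gaussian models. The bound $c\psi_{n,L}$ remains valid if the covariances of $X$ and $U$ are known.*

**Remark 2.** The order plays the role that the rank has in Chakraborty and Panaretos (2017). Part (b) recovers the inverse on all eigenspaces at once, without spectral truncation.

Parts (c) and (d) locate a phase transition at

$$
\omega(\delta,\rho)=\frac q{q+2p-h}.
$$

For narrower bands, the unknown error covariance costs at most a constant factor. For wider bands and dense grids, the exponent is $\omega$, however smooth the slope may be.

**Corollary 1.** *Suppose that $k|_T$ extends to an entire function, $k$ has order $p$, and $K$ is injective. Assume the moment bounds in (2.1), (R2), and (R3) with $h=p-\frac12$. If $L\ge n^{1/(2q+2p+1)}$, then for every $\delta<1$,*

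$$
\|\hat\beta-\beta\|^2=O_P\big(n^{-2q/(2q+2p+1)}\big).
$$

This is the error-free rate. The assumptions on $k$ hold for all the examples following (2.5).

*Proof of Theorem 2(a)–(c).* We work on the event of Theorem 1(a). Testing (R1) on unit vectors that concentrate at a point gives $|a_{2p-1}|\ge1/M$. The first $2p-1$ jumps are estimated with error $o(1/\ell)$, so $\hat p=p$ for large $\ell$. This proves (a).

Next, $\|\mathscr D_{\hat k}-\mathscr D_k\|\le C\ell^{4p+7}e^{-\omega\ell/2}$, which is eventually below $1/(2M)$. The left inverse $\mathscr D_{\hat k}^-$ in Step 5 therefore exists and has norm at most $2M$. Part (b) follows from

$$
\hat K^-K-I=\mathscr D_{\hat k}^-(\mathscr D_k-\mathscr D_{\hat k}).
$$

Moreover,

$$
\|\hat\beta-\beta\|\le2M\big\{\|\hat\gamma-\gamma\|+\|\hat\gamma^{(2p)}-\gamma^{(2p)}\|\big\}+\|\hat K^-K-I\|\,\|\beta\|. \tag{2.6}
$$

It remains to bound the error of $\hat\gamma$, computed with the true $p$. Let $S$ be the linear smoother of Step 4. By the univariate Markov inequality, a polynomial of degree $d$ has at least half its maximal modulus on a fraction $1/(4d^2)$ of the bin. Since $L/N\ge20d^2$, its maximum is at most a constant times its root mean square over the nodes in the bin. Least squares does not increase the root mean square. Hence, on each bin $I$,

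$$
\sup_I|(Sf)^{(j)}|\le CN^j\max_{t_l\in I}|f(t_l)|,\qquad j\in\{0,2p\}. \tag{2.7}
$$

The smoother reproduces polynomials of degree $d$. Subtract a Taylor polynomial on each bin, use (2.7), and sum the squared errors. This gives

$$
\|(Sf-f)^{(j)}\|\le CN^{j-r}\|f\|_{H^r}
$$

for integers $2p\le r\le d+1$. Repeated use of (2.5) gives $\|Kf\|_{H^{r+2p}}\le C\|f\|_{H^r}$ for integers $r\ge0$. Both bounds extend to real $r$ by interpolation. Thus the biases of $\hat\gamma$ and $\hat\gamma^{(2p)}$ have norm at most $CN^{-q}$.

For the variance, write

$$
\hat\gamma^{(2p)}(t)=\frac1n\sum_iy_i\sum_lw_l(t)W_i(t_l).
$$

The weights are supported in one bin and annihilate polynomials of degree less than $2p$. By (2.7), $\sum_l|w_l(t)|\le CN^{2p}$. Cauchy–Schwarz and (R3) bound the variance by $CN^{4p-2h}/n$. The variance of $\hat\gamma(t)$ is at most $C/n$. Therefore

$$
\mathbb E\|\hat\gamma-\gamma\|^2+\mathbb E\|\hat\gamma^{(2p)}-\gamma^{(2p)}\|^2\le C\big(N^{-2q}+N^{4p-2h}/n\big)\le C\psi_{n,L}. \tag{2.8}
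$$

Finally, $\ell^{8p+14}e^{-\omega\ell}$ equals $n^{-\omega}(\log n)^{8p+14}$ if $\ell=\log n$, and is at most $CL^{-2q}$ otherwise. Part (c) follows from (2.6). $\square$

*Proof of Corollary 1.* The Taylor series of $k$ shows that $|k|_\rho<\infty$ for every $\rho$. By (2.3) we can choose $\rho$ with $\omega>2q/(2q+2p+1)$. The model belongs to $\mathcal R$ for some $M$, and the estimator depends on neither $\rho$ nor $M$. Apply Theorem 2(c). $\square$

### 2.3 Function-on-function model

Let $y=\alpha+\mathscr BX+\epsilon$ take values in a separable Hilbert space $\mathbb H$, with $\mathscr Bf=\int_0^1f(t)\beta(t)\,dt$. Impose (R2) in $H^q([0,1];\mathbb H)$ and the fourth moment bound on $\|y\|_{\mathbb H}$. Apply Steps 4 and 5 to each coordinate of $y$ in an orthonormal basis.

**Corollary 2.** *Theorem 2 holds in this model with loss $\|\hat{\mathscr B}-\mathscr B\|_{HS}^2$.*

*Proof.* The operator $\hat K^-$ does not involve the response. Square (2.6) and sum over coordinates. In (2.8) the squared biases sum to at most $CN^{-2q}\|\beta\|_{H^q}^2$, and the variance bound holds with $\|y\|_{\mathbb H}$ in place of $|y|$. The lower bound follows by confining the response to one direction. $\square$

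## 3 Case when the spectrum of $X$ is unrestricted

We now drop (R1)–(R3) and allow either scale. On the square scale the eigenvalues decay geometrically, so $X$ is essentially of finite rank.

Let $\hat K$ be the operator with kernel $\hat k$, and let $(\hat\lambda_j,\hat\phi_j)$ be its eigenpairs. Let $\tilde\gamma$ be the step function equal to $n^{-1}\sum_iy_iW_i(t_j)$ on $I_j$. Define

$$
\hat\beta_\lambda=\sum_{\hat\lambda_j>\lambda}\hat\lambda_j^{-1}\langle\tilde\gamma,\hat\phi_j\rangle\hat\phi_j.
$$

**Theorem 3.** *Let $L\ge\sqrt n$ and $\zeta_n=n^{-\omega/2}(\log n)^8$. Parts (a)–(c) hold over $\mathcal M(\rho,M)$ on either scale.*

*(a) Suppose that $\beta$ lies in the span of the eigenfunctions with eigenvalues at least $\mu_n$. If $\mu_n\ge\zeta_n$ and $\lambda=(\zeta_n\mu_n)^{1/2}$, then $\|\hat\beta_\lambda-\beta\|^2=O_P(\zeta_n/\mu_n)$.*

*(b) If $\lambda=\zeta_n$, the prediction error satisfies $\|K^{1/2}(\hat\beta_\lambda-\beta)\|^2=O_P(\zeta_n)$.*

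*(c) Suppose that $\beta=K^\nu f$ with $\nu>0$ and $\|f\|\le M$. If $\lambda=\zeta_n^{1/(1+\nu)}$, then $\|\hat\beta_\lambda-\beta\|^2=O_P(\zeta_n^{2\nu/(1+\nu)})$.*

*(d) On the square scale, there is a $C$ such that, for $\mu_n=n^{-\omega/2}(\log n)^{-C}$, the losses in (a) and (b) are at least $1/16$ and $\mu_n/16$ over the respective classes. This holds even for covariates of rank $O(\log n)$ with polynomial eigenfunctions.*

*(e) On the triangle scale, the loss in (c) is at least $n^{-\omega\nu/(1+\nu)}(\log n)^{-C}$ over the class in (c).*

**Remark 3.** Parts (a) and (d) determine how fast a condition number cap can grow. Components of the slope along eigenvalues above $n^{-\omega/2}$, by a logarithmic factor, can be estimated uniformly consistently. No method achieves this a logarithmic factor below. In particular, root-$n$ rates for fixed rank cannot hold uniformly once the rank may grow like $\log n$.

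*Proof of Theorem 3(a)–(c).* Since $\gamma$ is Lipschitz, $\mathbb E\|\tilde\gamma-\gamma\|^2\le C(n^{-1}+L^{-2})$. By Theorem 1, with probability tending to one,

$$
\|\hat K-K\|\le\zeta_n,\qquad\|\tilde\gamma-\hat K\beta\|\le C\zeta_n.
$$

Let $\lambda\ge\zeta_n$, and let $\Pi$ project onto the discarded eigenspaces of $\hat K$, including its null space. All eigenvalues of $\hat K$ are at least $-\zeta_n$. Hence $\|\Pi\hat K\|\le\lambda$ and $\|\Pi K\|\le2\lambda$. Also

$$
\hat\beta_\lambda-\beta=\sum_{\hat\lambda_j>\lambda}\hat\lambda_j^{-1}\langle\tilde\gamma-\hat K\beta,\hat\phi_j\rangle\hat\phi_j-\Pi\beta, \tag{3.1}
$$

and the sum has norm at most $C\zeta_n/\lambda$. The rest is the usual analysis of spectral cut-off (Engl et al., 1996).

In (a), $\beta=Kf$ with $\|f\|\le M/\mu_n$. Thus $\|\Pi\beta\|\le2M\lambda/\mu_n$, which gives the claim.

In (b), (3.1) gives $\|\hat\beta_\lambda-\beta\|\le C$ and $\|\hat K(\hat\beta_\lambda-\beta)\|\le C\zeta_n$. The second bound then holds with $K$ in place of $\hat K$, and Cauchy–Schwarz gives the claim.

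For (c) it suffices to show that $\|\Pi K^\nu\|\le C(\lambda^\nu+\zeta_n)$. For $\nu\le1$ this follows from $\|K^\nu x\|\le\|Kx\|^\nu\|x\|^{1-\nu}$. For larger $\nu$ it follows by induction from $\|\Pi K^\nu\|\le\lambda\|\Pi K^{\nu-1}\|+C\zeta_n$. $\square$

## 4 Lower Bounds

In this section $\ell=\log n$. We use the two-point method (Tsybakov, 2009, Chapter 2). If two sampling distributions are within $1/2$ in total variation and their parameters are $2\psi$ apart, every estimator errs by at least $\psi$ with probability at least $1/4$ under one of them.

The main construction moves a kernel of size about $n^{-\omega/2}$ from the error to the covariate, while changing the observed covariance by only $o(n^{-1/2})$.

### 4.1 A nearly banded analytic kernel

**Lemma 2.** *For large $n$ there is a polynomial $F$ of degree at most $C\ell$, nonnegative on $[0,1]$, such that*

$$
\max_{[0,1]}F=\ell^{-5}n^{-\omega/2},\qquad\max_{[\delta-\ell^{-2},\,1]}F\le Cn^{-1/2}.
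$$

*For every $j$, it is within $Ce^{-\rho j}$ on $[0,1]$ of a polynomial of degree at most $j$.*

*Proof.* Map $\mathcal E_\rho\setminus[\delta,1]$ conformally onto an annulus $\{1<|z|<R\}$ by a map $\Phi$, with the slit corresponding to the inner circle and $\Phi(0)>0$. Then $|\Phi|=R^{1-H}$. By uniqueness, $\Phi$ commutes with complex conjugation.

For a large integer $m$, consider the ellipse $\Gamma=\{g=1/m\}$. Its distance from $[\delta,1]$ is at least $cm^{-2}$. Since $1-H\le g/\rho$, we have $|\Phi|^m\le R^{1/\rho}$ on $\Gamma$. Put

$$
Z(z)=\frac1{2\pi i}\oint_\Gamma\frac{\Phi(\xi)^m}{\xi-z}\,d\xi.
$$

Let $F_0=Z$ inside $\Gamma$ and $F_0=\Phi^m+Z$ outside. By Cauchy's formula, both expressions equal the same integral over a larger contour enclosing $z$. Hence $F_0$ extends holomorphically to $\mathcal E_\rho$. It is real on the real axis.

We have $|Z|\le Cm^2$ on $[\delta,1]$, while $|Z|\le C$ at $0$ and near $\partial\mathcal E_\rho$. The maximum principle gives $|F_0|\le2R^m$. Thus $F_1=F_0^2/(4R^{2m})$ is nonnegative on $[0,1]$ and satisfies

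$$
\sup_{\mathcal E_\rho}|F_1|\le1,\qquad\max_{[\delta,1]}F_1\le Cm^4R^{-2m},\qquad F_1(0)\ge cR^{-2\omega m}.
$$

Choose the least $m$ with $R^{-2m}\le\ell^{-4}n^{-1/2}$. The last two bounds then give $F_1\le Cn^{-1/2}$ on $[\delta,1]$ and $F_1(0)\ge c\ell^{-4}n^{-\omega/2}$.

Take a best approximant of $F_1$ on $[0,1]$ of degree $\lceil\ell/\rho\rceil$, and add to it its approximation error. By (F2), the resulting polynomial lies between $F_1$ and $F_1+C/n$, and has the required approximation property. Since $g(\delta-\ell^{-2})\le C/\ell$, (F2) extends the bound $Cn^{-1/2}$ to $[\delta-\ell^{-2},1]$. Finally, scale the polynomial down to obtain the stated maximum. $\square$

**Lemma 3.** *Fix a scale and an integer $r\ge2$. For large $n$ there are symmetric kernels $\Delta\in V_{\lceil C\ell\rceil}$ and $\Delta_0$, both of class $C^r$ on the square, such that:*

1. *$|\Delta|_\rho\le C\ell^{-3}$, $\|\Delta\|_{C^r}\le n^{-\omega/2}$ and $\iint\Delta\ge\ell^{-C}n^{-\omega/2}$;*
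2. *$\Delta_0$ vanishes for $|s-t|\ge\delta$, and $\|\Delta-\Delta_0\|_{C^r}=o(n^{-1/2})$;*
3. *on the triangle scale, both kernels vanish on $\partial T$ together with their derivatives up to order $r$.*

*Proof.* On $T$, define

$$
\Delta(s,t)=\ell^{-2r-1}\times
\begin{cases}
\{s(t-s)(1-t)\}^{r+1}F(t-s)&\text{on the triangle scale},\\
F(s+t-2st)&\text{on the square scale}.
\end{cases}
$$

In each case the argument of $F$ belongs to $V_1$, maps $T$ onto $[0,1]$, and is at least $t-s$. Multiplication by a fixed polynomial increases $|\cdot|_\rho$ by at most a constant factor. The two upper bounds in part 1 therefore follow from Lemma 2 and (F1).

By (F1), the factor involving $F$ is at least half its maximum on a subtriangle of side $c\ell^{-2}$. On the concentric triangle of half that size, $s(t-s)(1-t)\ge c\ell^{-6}$. Since $\Delta\ge0$, the bound on its integral follows.

Let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put

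$$
\Delta_0(s,t)=\Delta(s,t)\,\chi\{\ell^2(\delta-|t-s|)\}.
$$

Within $T$, the difference $\Delta-\Delta_0$ is supported in $T_{\delta-\ell^{-2}}$. There $|\Delta|\le C\ell^{-2r-1}n^{-1/2}$, and by (F1) each derivative of either factor costs at most $C\ell^2$. This proves part 2. Part 3, and the smoothness across the diagonal, follow from the definitions. $\square$

### 4.2 Indistinguishable regressions

Let $G=(1-d^2/dt^2)^{-1}$ with Neumann boundary conditions. Its eigenfunctions are $\cos(\pi jt)$, with eigenvalues $(1+\pi^2j^2)^{-1}$, for $j\geq0$. On $T$, the kernel of $G^p$ is $\sigma(t-s)+\sigma(t+s)$, where

$$
\sigma(x)=\tfrac12+\sum_{j\ge1}(1+\pi^2j^2)^{-p}\cos(\pi jx).
$$

This is the $2$-periodic fundamental solution of $(1-d^2/dx^2)^p$. It is therefore an exponential polynomial on $[0,2]$, and is of class $C^{2p-2}$ with a jump in the next derivative at $0$. So the kernel of $G^p$ is entire on $T$ and has order $p$. The cosine expansion verifies (R1).

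Let $\Psi$ be a symmetric kernel of class $C^{2p}$ on the square. Suppose that $p=1$, or that its derivatives up to order $2p$ vanish on the boundary. Integrating its cosine coefficients by parts $p$ times in each variable gives

$$
\|G^{-p/2}\Psi G^{-p/2}\|_{HS}\le C\|\Psi\|_{C^{2p}}. \tag{4.1}
$$

Choose a finite smooth partition of unity $\chi_i$ on $[0,1]$, with supports of diameter at most $\delta$. The covariance $B=\sum_i\chi_iG^p\chi_i$ is $\delta$-banded. Since $G^{p/2}f=\sum_iG^{p/2}(\chi_if)$, Cauchy–Schwarz gives $B\succeq cG^p$.

**Lemma 4.** *Take $\Delta,\Delta_0$ from Lemma 3 with $r\ge2p$, and with $p=1$ on the square scale. Let $K_1$ and $K_2=K_1+\Delta$ be covariances with Lipschitz kernels. Suppose that*

$$
K_1\beta_1=K_2\beta_2,\qquad\langle K_i\beta_i,\beta_i\rangle\le1.
$$

*For large $n$ there are two Gaussian models with these covariances and slopes, with $y\sim N(0,1)$, and with banded error covariances $B_1=B+\Delta_0$ and $B_2=B$. The total variation distance between their $n$-sample distributions tends to zero, even if the curves are fully observed.*

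*Proof.* By (4.1), $B_1\succeq0$ for large $n$. Take $X,U,\epsilon$ independent, with $\alpha=0$ and $\operatorname{var}(\epsilon)=1-\langle K_i\beta_i,\beta_i\rangle$. The curves have continuous versions, so grid values are functions of the full observations.

Write $\gamma=K_i\beta_i$. Given $y$, the process $W$ has mean $\gamma y$ and covariance $\Sigma_i=K_i-\gamma\otimes\gamma+B_i$. Here $\Sigma_2\succeq B\succeq cG^p$ and $\Sigma_2-\Sigma_1=\Delta-\Delta_0$. By (4.1), the eigenvalues $x_j$ of $\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}$ satisfy $\sum_jx_j^2=o(1/n)$. The Kullback–Leibler divergence of the samples is therefore

$$
\frac n2\sum_j\{x_j-\log(1+x_j)\}=o(1).
$$

Pinsker's inequality completes the proof. $\square$

### 4.3 Proofs of the lower bounds

*Proof of Theorem 2(d).* It suffices to obtain each of the three terms separately.

*The term $n^{-\omega}$.* Use the triangle scale with $r=2p+\lceil q\rceil$. Set

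$$
K_1=G^p,\quad K_2=G^p+\Delta,\quad\beta_2\equiv\tfrac12,\quad\beta_1=\beta_2+G^{-p}\Delta\beta_2.
$$

The function $\Delta\beta_2$ vanishes to order $r$ at both endpoints. Hence $G^{-p}$ acts on it as $(1-d^2/dt^2)^p$, and $\|\beta_1-\beta_2\|_{H^q}\le C\|\Delta\|_{C^r}\to0$. We have $K_1\beta_1=K_2\beta_2$ and $\langle K_i\beta_i,\beta_i\rangle\to1/4$. By (4.1), $K_2\succeq0$. Thus Lemma 4 applies.

Both models belong to $\mathcal R$ for large $M$. Indeed, $|\Delta|_\rho\to0$, $\|\mathscr D_\Delta\|\to0$, and $\Delta$ does not alter the first $2p-1$ jumps. The kernels of $W$ have uniformly Lipschitz derivatives of order $2p-2$, which gives (R3). Finally, since $\|G\|=1$,

$$
\|\beta_1-\beta_2\|\ge\|\Delta\beta_2\|\ge\tfrac12\iint\Delta\ge\tfrac12\ell^{-C}n^{-\omega/2}.
$$

*The two terms of $\psi_{n,L}$.* Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Let $f(t)=\sum_i\varphi(Nt-i)$, where the sum runs over at least $cN$ indices whose cells $[i/N,(i+1)/N]$ lie in $[0,\delta]$.

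In both models take $K=G^p$ and $U=N^{-h}\xi f$, with $\xi\sim N(0,1)$. This error is banded. For weights as in (R3), on a set of diameter $b$, Taylor's theorem gives

$$
\Big|\sum_iw_if(s_i)\Big|\le C\min\{1,(Nb)^p\}\sum_i|w_i|\le C(Nb)^h\sum_i|w_i|,
$$

so (R3) holds. For a small constant $\theta>0$, take

$$
\beta_1=0,\qquad\beta_2=\theta N^{-q-2p}G^{-p}f.
$$

Then $\|\beta_2\|_{H^q}\le C\theta$ and $\|\beta_2\|\ge c\theta N^{-q}$. Let $X,\xi,\epsilon$ be independent and Gaussian, with $y\sim N(0,1)$ in both models.

The marginal laws of $y$ and $W$ are the same in the two models. In the first they are independent. In the second their cross-covariance is $\theta N^{-q-2p}f$. The covariance of $W$ dominates $N^{-2h}f\otimes f$, so the squared multiple correlation of $y$ with $W$ is at most $x=\theta^2N^{2h-2q-4p}$. The divergence of the second sample from the first is at most $-\frac n2\log(1-x)$.

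For $N=\lceil n^{1/(2q+4p-2h)}\rceil$ this is at most $\theta^2$, which gives the first term of $\psi_{n,L}$. For the second, take $N=2L$. In each $I_j\subset[0,\delta]$, use a half whose interior contains no node. Then $f$ vanishes on the grid, and the two sampling distributions coincide. $\square$

**Remark 4.** Geometric approximation is necessary for a polynomial rate. Suppose that the bounds $e^{-\rho m}$ defining the class are replaced by a positive sequence $e^{-o(m)}$. The pair $G^p,G^p+\Delta$ eventually belongs to the new class, whichever $\rho>0$ is used to construct it. By (2.3), $\omega\to0$ as $\rho\to0$, so no estimator attains a polynomial rate over that class.

*Proof of Theorem 3(d).* Use the square scale with $r=2$, and let $A=(\Delta^2)^{1/2}$ be the operator absolute value of $\Delta$. The range of $\Delta$ consists of polynomials of degree $O(\ell)$, so $A\in V_{\lceil C\ell\rceil}$.

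Let $\Pi_j$ project onto the univariate polynomials of degree at most $j$. Since $A^2=\Delta^2$,

$$
\|A-\Pi_jA\Pi_j\|_{HS}\le2\|(I-\Pi_j)A\|_{HS}=2\|(I-\Pi_j)\Delta\|_{HS}\le2|\Delta|_\rho e^{-\rho j}.
$$

Also $\|A\|_{HS}=\|\Delta\|_{HS}$. By (F1), $|A|_\rho\le C\ell^2|\Delta|_\rho\to0$.

Let $\kappa$ be the largest eigenvalue of $\Delta$, with unit eigenfunction $\phi$. Then $\kappa\ge\iint\Delta\ge\mu_n$ for a suitable $C$. Set

$$
K_1=A,\qquad K_2=A+\Delta,\qquad\beta_1=\phi,\qquad\beta_2=\phi/2.
$$

Both operators are nonnegative and have rank $O(\ell)$. The function $\phi$ is an eigenfunction of each, with eigenvalues $\kappa$ and $2\kappa$, so $K_1\beta_1=K_2\beta_2$.

By Lemma 4, any estimator $\tilde\beta$ has $|\langle\tilde\beta-\beta_i,\phi\rangle|\ge1/4$ with probability at least $1/4$ in one of the two models. Both claims follow, because $K_i\succeq\kappa\,\phi\otimes\phi$. $\square$

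*Proof of Theorem 1(b).* The two preceding proofs give, on each scale, a pair of models to which Lemma 4 applies. Their kernels differ by $\Delta$, and $\|\Delta\|_{HS}\ge\iint\Delta$. $\square$

*Proof of Theorem 3(e).* Use the triangle scale with $m=\lceil\nu\rceil$ and $r=2m+2$. Let $\mathbf 1$ be the constant function, and put

$$
\lambda=n^{-\omega/(2+2\nu)},\qquad K_1=(1-\lambda)\mathbf 1\otimes\mathbf 1+\lambda G,\qquad K_2=K_1+\Delta.
$$

Then $K_1\mathbf 1=\mathbf 1$, $K_1\succeq\lambda G$, and $K_1$ commutes with $G$. Since $n^{-\omega/2}=o(\lambda)$, (4.1) gives $K_2\succeq0$. By parts 1 and 3 of Lemma 3,

$$
\|K_1^{-1-\nu}\Delta\|\le\lambda^{-1-\nu}\|G^{-1-m}\Delta\|\le C. \tag{4.2}
$$

Take $\beta_2=\frac12K_2^m\mathbf 1$ and $\beta_1=K_1^{-1}K_2\beta_2$. The slope $\beta_2$ satisfies the condition in (c) because $m\geq\nu$. So does $\beta_1$, by (4.2) and the identity

$$
K_2^{m+1}\mathbf 1=\mathbf 1+\sum_{i=0}^mK_1^i\Delta K_2^{m-i}\mathbf 1.
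$$

We have $\|\beta_2-\frac12\mathbf 1\|\le Cn^{-\omega/2}$. Also $\beta_1-\beta_2=K_1^{-1}\Delta\beta_2$ has norm at most $C\lambda^{-1}n^{-\omega/2}\to0$. Thus $\langle K_i\beta_i,\beta_i\rangle\to1/4$, and Lemma 4 applies with $p=1$.

It remains to separate the slopes. The function $\Delta\mathbf 1$ vanishes at zero, has Lipschitz constant at most $n^{-\omega/2}$, and has mean at least $\ell^{-C}n^{-\omega/2}$. It therefore stays below half its mean on an interval of length $\ell^{-C}/2$. Its $L^2$ distance from the constants is thus at least $\ell^{-C'}n^{-\omega/2}$. After enlarging $C'$, the same holds for $\Delta\beta_2$, because $\|\Delta\beta_2-\frac12\Delta\mathbf 1\|\le Cn^{-\omega}$.

On the orthogonal complement of the constants, the eigenvalues of $K_1$ are at most $\lambda$. Hence

$$
\|\beta_1-\beta_2\|\ge\lambda^{-1}\ell^{-C'}n^{-\omega/2}=\ell^{-C'}n^{-\omega\nu/(2+2\nu)}.\qquad\square
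$$
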